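# Local Computation of Ruling Sets: The Threshold Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\beta$-ruling set is an independent set that has a member within distance $\beta$ of every node. For $\beta=1$ this is a maximal independent set, which Kuhn, Moscibroda and Wattenhofer showed to require a polylogarithmic number of rounds in the LOCAL model. We determine exactly how far $\beta$ must be relaxed before this barrier disappears. We give a randomized LOCAL algorithm that, with high probability, computes a 3-ruling set of any $n$-node graph in $\mathrm{poly}(\log\log n)$ rounds. This is exponentially faster than the known $O(\log^{1/3}n)$ bound. The radius 3 is optimal: every randomized LOCAL algorithm for 2-ruling sets needs $\Omega((\log n/\log\log n)^{1/3})$ rounds. Together with known bounds, this shows that for constant $\beta$ the randomized complexity is $(\log n)^{\Theta(1)}$ if $\beta\le2$ and $(\log\log n)^{\Theta(1)}$ if $\beta\ge3$.

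## 1 Introduction

A large network cannot be run from one place, so its nodes commonly elect local leaders. Two leaders should not be adjacent, and every node should have a leader nearby. Both conditions can be checked by looking at a small neighborhood. It is much less clear how far a node has to look in order to decide whether it should become a leader.

If "nearby" means "adjacent", the leaders form a *maximal independent set* (MIS). Kuhn, Moscibroda and Wattenhofer [20] proved that nodes must then look to distance $\Omega(\sqrt{\log n/\log\log n})$, while distance $O(\log n)$ is enough [1, 22]. They called such problems *polylog-local*, and they proposed to sort distributed problems into classes by their locality.

In this paper we ask how robust their central example is. Suppose that a leader two or three hops away is acceptable. Is the problem still polylog-local? The known algorithms suggest that it is. They achieve distance $\beta$ in about $\log^{1/\beta}n$ rounds, so each additional hop only lowers the exponent.

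We show that there is instead a sharp threshold. With two hops the problem is still polylog-local. With three hops, exponentially smaller neighborhoods suffice in every graph.

### 1.1 Model and Notation

**Model:** We use the LOCAL model. The network is a graph $G=(V,E)$ with $n$ nodes and maximum degree at most $\Delta$, where $2\le\Delta<n$. Nodes know $n$ and $\Delta$, and they have unique $O(\log n)$-bit identifiers and private random bits. They communicate in synchronous rounds, with messages of unbounded size. After $k$ rounds, the output of a node depends only on the subgraph induced by its $k$-hop neighborhood, including identifiers and random bits. An event holds *with high probability* (w.h.p.) if it has probability at least $1-n^{-c}$ for an arbitrary fixed $c\ge1$.

**Notation:** $\Gamma_k(v)$ is the set of nodes at distance at most $k$ from $v$ in $G$, and $\Gamma_k(A)=\bigcup_{v\in A}\Gamma_k(v)$. A set $A$ *dominates* $B$ if $B\subseteq\Gamma_1(A)$. The *degree of a set* $A$ is the maximum degree of the induced subgraph $G[A]$. We write $\log$ for the binary logarithm.

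### 1.2 Problem Definitions

- **$\beta$-Ruling Set:** Find an independent set $I$ with $\Gamma_\beta(I)=V$.
- **$(\alpha,\beta)$-Ruling Set of a Terminal Set** [2]: Given $V'\subseteq V$, find $I\subseteq V'$ whose nodes have pairwise distance at least $\alpha$ in $G$, such that $V'\subseteq\Gamma_\beta(I)$. Here $\alpha\ge2$ and $\beta\ge\alpha-1$.

### 1.3 Contributions

Our main result is a randomized algorithm that w.h.p. computes a 3-ruling set of any graph in $\mathrm{poly}(\log\log n)$ rounds (Theorem 13). It consists of $O(\log\log\Delta)$ phases of constant length, followed by one MIS computation on a graph of polylogarithmic degree.

Earlier algorithms repeatedly thin out a dominating set, and every thinning adds one to the radius. Our key step restores the radius after each thinning. We recompute the dominating set greedily inside small clusters, and we use the dual solution of the greedy algorithm to remove the nodes near which the new set is dense.

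We then show that the radius cannot be reduced further. Every randomized algorithm that finds a 2-ruling set with constant probability needs

$$\Omega\!\left(\Big(\frac{\log n}{\log\log n}\Big)^{1/3}\right)\quad\text{and}\quad\Omega\!\left(\Big(\frac{\log\Delta}{\log\log\Delta}\Big)^{1/3}\right)$$

rounds in the worst case, as a function of $n$ and of $\Delta$, respectively (Theorem 7). For randomized LOCAL algorithms on general graphs, the picture is now as follows.

| Radius | Lower bound | Upper bound |
|---|---|---|
| $\beta=1$ | $\Omega(\log n/\log\log n)$ [18] | $O(\log n)$ [1, 22] |
| $\beta=2$ | $\Omega((\log n/\log\log n)^{1/3})$, **Theorem 7** | $O(\sqrt{\log n})$ [9, 14] |
| constant $\beta\ge3$ | $\Omega(\log\log n/\log\log\log n)$ [3] | $\mathrm{poly}(\log\log n)$, **Theorem 13** |

Locality-preserving reductions extend this classification to $(\alpha,\beta)$-ruling sets of terminal sets, for all constants $\alpha$ and $\beta$. There the threshold is $\beta=3(\alpha-1)$.

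## 2 Related Work

**Algorithms:** Ruling sets were introduced by Awerbuch, Goldberg, Luby and Plotkin [2]. Sparsification [9, 19], combined with Ghaffari's MIS algorithm [14] and network decomposition [23], gives $\beta$-ruling sets in $O(\beta\log^{1/\beta}\Delta)+\mathrm{poly}(\log\log n)$ rounds. To our knowledge, this is the best published bound for constant $\beta$ on general graphs.

Time $\mathrm{poly}(\log\log n)$ is known for a radius that grows with $n$ [6, 13], and for restricted graph classes. In particular, Baumecker, Maus and Uitto [8] achieve it for 2-ruling sets on trees and on graphs of girth at least 7. See [7] for graphs of low arboricity.

Several ingredients of our algorithm come from earlier work:

- The thinning step is the sparsification of Kothapalli and Pemmaraju [19].
- The observation that one step of Luby's algorithm serves all nodes with many candidates nearby is used in [8]. There, high girth guarantees many candidates. Our task is to handle the nodes that have few.
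- Partitions in which each node is adjacent to few clusters appear, for example, in [12, 15].
- The dual analysis of greedy set cover is due to Lovász [21] and Chvátal [10].

**Lower Bounds:** Round elimination gives lower bounds for ruling sets on trees [3, 4]. For randomized algorithms that succeed w.h.p. and constant $\beta$, the bound is $\Omega(\log\log n/\log\log\log n)$. By [8], a polylogarithmic bound for $\beta=2$ requires graphs with short cycles.

Khoury and Schild [18] proved their MIS bound by replacing the nodes of a high-girth graph with large cliques, joined at random. We also arrange large cliques in a tree-like pattern, but our connections are explicit and our proof uses indistinguishability. It builds on the geometric hierarchy of degrees in [20]; see also [11]. Our uniform junctions play a role similar to the loops of Göös, Hirvonen and Suomela [17].

## 3 Ruling Sets: Lower Bound

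We construct a graph with a node $v$ such that a fast algorithm that outputs an independent set is unlikely to select any node of $\Gamma_2(v)$.

**Proof Outline:** The graph consists of large cliques, called *cells*, whose nodes are labeled by strings of digits. We bound selection probabilities in two ways. First, if $Q$ cells look alike and share a clique, each of them holds a selected node of that clique with probability at most $1/Q$. Second, if the view of a cell is symmetric in one digit, the cell is unlikely to hit any prescribed value of that digit. We arrange that every node of $\Gamma_2(v)$ falls under one of these two bounds.

Each cell has a *state*, which determines its surroundings but is not given to the algorithm. Section 3.1 defines the states and Section 3.2 builds the graph. Section 3.3 shows that a state is revealed only gradually, and Section 3.4 derives the bound.

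### 3.1 Labels, Ports and States

Fix a large integer $T$ and let

$$\lambda=\lceil9\log T\rceil,\quad K=2^\lambda,\quad m=(2T+3)\lambda,\quad H=T+1,\quad Q_t=K^{T+1-t}\ \ (0\le t\le T).$$

Thus $Q_{t-1}=KQ_t$ and $2^m=KQ_0^2$.

**Labels:** A *digit* is a string of $m$ bits, and a *block* is a sequence of $H$ digits. A *label* is a sequence $z=(z_0,\dots,z_T)$ of blocks. Its digits $z_{i,h}$ are ordered lexicographically by their position $(i,h)$.

**Ports:** A *kind* is a tuple $\kappa=(t,i,h,j)$ with $0\le i\le t\le T$, $1\le h\le H$ and $1\le j\le m$. The number of kinds is $W=O(T^4\log T)$. The *$\kappa$-window* of a label $z$ consists of

$$\text{the block }z_{i-1}\ (\text{if }i\ge1),\qquad\text{the digits }z_{i,1},\dots,z_{i,h-1},\qquad\text{bit }j\text{ of }z_{i,h}.$$

A *port* $P$ is a kind together with a value of its window. We write $X_P$ for the set of labels with that value. For each kind, the sets $X_P$ partition the labels.

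**States:** A *state* assigns values to the following fields, for $0\le i\le T$ and $1\le h\le H$. Here $\tau$ ranges over blocks and $\kappa$ over kinds. Each field has a fixed *time*.

| Field | Values | Time |
|---|---|---|
| $u_i$ | $\mathsf{go}(\tau)$, $\mathsf{stop}(\tau)$ or $\mathsf{slow}(\kappa)$ | $i$ |
| $\sigma_{i,h}$ | a digit or $*$ | $i+h-1$ |

The *level* $\ell$ of a state is the first index for which $u_\ell$ is not $\mathsf{go}$. If there is none, then $\ell=T+1$.

The *key* of a state is a prefix of a label. It starts with the blocks stored in $u_0,\dots,u_{\ell-1}$. If $u_\ell$ is $\mathsf{slow}$, it continues with the digits $\sigma_{\ell,1},\sigma_{\ell,2},\dots$ that precede the first $*$, or with all $H$ of them if there is no $*$.

A port of kind $\kappa=(t,i,h,j)$ is *true* in a state if the key includes position $(i,h)$ and its $\kappa$-window is that of the port.

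**Definition 1.** Let $x$ be a state of level $\ell$ and let $P$ be a port of kind $\kappa=(t,i,h,j)$. At most one of the following rules applies to $x$ at $P$.

| Rule | Condition | Stamp | Change |
|---|---|---|---|
| R1 | $P$ is not true and $t<\ell$ | $t$ | $u_{t-1}$ turns from $\mathsf{go}(\tau)$ into $\mathsf{stop}(\tau)$ |
| R2 | $P$ is true, and $i<\ell$ or $h=1$ | $i$ | $u_{i-1}$ becomes $\mathsf{slow}(\kappa)$ |
| R3 | $P$ is true, $i=\ell$ and $h\ge2$ | $i+h-1$ | $\sigma_{i,h-1}$ becomes $*$ |

If a rule applies with stamp 0, nothing is changed and $P$ is *closed* in $x$. If it applies with stamp $\theta\ge1$, it changes a single field, of time $\theta-1$. We then call the resulting state $y$ the *child* of $x$ at $P$, and $x$ its *parent* at $P$.

**Lemma 1.** *Let $y$ be a child at a port $P$ of kind $\kappa=(t,i,h,j)$.*

1. *If the rule is R1, then $y$ has level $t-1$ and $u_{t-1}$ is $\mathsf{stop}$.*
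2. *If the rule is R2, then $y$ has level $i-1$ and $u_{i-1}=\mathsf{slow}(\kappa)$.*
3. *If the rule is R3, then $y$ has level $i$, $u_i$ is $\mathsf{slow}$, and the key does not include position $(i,h-1)$.*

*Moreover, no rule applies to $y$ at $P$, and the parent of $y$ at $P$ is unique.*

*Proof.* The three items follow from Definition 1. In the first case, the key of $y$ is a prefix of the parent's key, so $P$ is still not true. In the other two cases, the key of $y$ does not include position $(i,h)$, so $P$ is not true either. In all cases the level of $y$ is at most $t$. Hence no rule applies.

The three descriptions exclude each other, so $y$ and $P$ determine the rule. They also determine the old value of the changed field: R1 keeps $\tau$, and for R2 and R3 the erased block or digit is part of the window of $P$. ∎

### 3.2 The Lower-Bound Graph

We first build an infinite structure of cells and *junctions* whose incidence graph is a tree. Every cell has a state. For each port $P$ that is not closed in this state, the cell belongs to exactly one junction named $P$. If $P$ has kind $(t,i,h,j)$, this junction contains $Q_t$ cells, as follows.

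- If the state of the cell is a parent or a child at $P$, the junction contains one cell in the parent state and $Q_t-1$ cells in the child state.
- Otherwise, all $Q_t$ cells have the same state. We call such a junction *uniform*.

By Lemma 1, all cells of a junction prescribe the same composition for it. We can therefore grow the structure from a root cell in any state, using new cells for every new junction. Seen from any cell, the structure depends only on the state of that cell. Two cells are at distance 1 if they share a junction.

We now turn this structure into a graph. A cell $b$ has one node $(b,z)$ for each label $z$, and these nodes form a clique. If distinct cells $b,b'$ share a junction $P$ of kind $(t,i,h,j)$, then

$$(b,z)\sim(b',z')\iff z,z'\in X_P\ \text{ and }\ (z_0,\dots,z_{i-1})=(z'_0,\dots,z'_{i-1}).\tag{1}$$

There are no other edges. Let $G(x)$ be the graph induced by the cells within distance $T+2$ of a root cell in state $x$.

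**Lemma 2.** *Every graph $G(x)$ has $2^{O(T^3\log T)}$ nodes.*

*Proof.* A cell has $2^{mH(T+1)}=2^{O(T^3\log T)}$ nodes. A window has at most $2mH$ bits, so a cell has at most $W2^{2mH}Q_0=2^{O(T^2\log T)}$ neighboring cells. Hence there are $2^{O(T^3\log T)}$ cells within distance $T+2$ of the root. ∎

### 3.3 Equality of Views

The *$d$-view* of a cell consists of all cells within distance $d$ and the named junctions among them. States are not part of the view. By (1), an isomorphism of views that preserves junction names gives an isomorphism of the induced graphs that preserves labels.

**Lemma 3.** *If two states agree on all fields of time less than $d$, then cells in these states have isomorphic $d$-views.*

*Proof.* We first observe that the condition of a rule with stamp $\theta$ reads only fields of time at most $\theta$:

- R1 reads $u_0,\dots,u_t$.
- R2 reads $u_0,\dots,u_i$ and $\sigma_{i,1}$.
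- R3 reads $u_0,\dots,u_i$ and $\sigma_{i,1},\dots,\sigma_{i,h}$.

The same fields decide whether a state is a child by this rule at a given port. To test this, we check that the changed field has its new form, restore its old value as in Lemma 1, and evaluate the condition.

We now use induction on $d$. The case $d=0$ is trivial. Suppose that $x$ and $x'$ agree on all fields of time at most $d$, and fix a port $P$.

*Case 1: one of the two states is closed, a parent, or a child at $P$ by a rule of stamp at most $d$.* By the observation, the other state has the same role by the same rule. So either $P$ is closed in both, or the other cells of the two junctions can be matched such that matched states agree on all fields of time at most $d$.

*Case 2: otherwise.* Then $P$ is closed in neither state, and each of the two junctions is uniform or comes from a rule of stamp at least $d+1$. Such a rule changes a field of time at least $d$. Hence all cells of both junctions agree on the fields of time less than $d$, and we match the other cells arbitrarily.

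In both cases, matched cells have isomorphic $d$-views by induction. The isomorphisms preserve junction names, so they remain valid when the branch at $P$ is deleted from these views. Combining them over all ports $P$ gives an isomorphism of the $(d+1)$-views. ∎

### 3.4 Analysis

Consider a randomized algorithm that selects a set of nodes in at most $T-1$ rounds. In one more round, we discard every selected node that has a selected neighbor. The resulting set $I$ is always independent, and a correct output is left unchanged.

We pad all graphs $G(x)$ with isolated nodes to the same size $n$, and we assign the identifiers $1,\dots,n$ uniformly at random. For a set $X$ of labels, let $\mu(x,X)$ be the probability that $I$ contains a node of the root cell of $G(x)$ with label in $X$. We write $\mu(x)$ when $X$ is the set of all labels.

Because a cell is a clique, $\mu(x,X)$ is additive in $X$. It depends on $x$ only through the $T$-view. In particular, it is also the corresponding probability for any cell in state $x$ within distance 2 of the root of any of our graphs.

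**Lemma 4.** *If $x$ has level $\ell$, then $\mu(x)\le2W/Q_{\min\{\ell,T\}}$.*

*Proof.* If $\ell=T+1$, we change $u_T$ to $\mathsf{stop}$, so that $\ell=T$. In every case we then set $\sigma_{\ell,H}=*$. These fields have time at least $T$, so by Lemma 3 the value of $\mu$ does not change. Now $\ell\le T$, and the key does not include all of block $\ell$.

Consider a label $z$. Let $(i,h)$ be the first position at which $z$ differs from the key or the key has ended. Then $i\le\ell$. Let $j$ be a bit in which the two digits differ, or $j=1$ if the key has ended. Let $P$ be the port of kind $(\ell,i,h,j)$ with $z\in X_P$.

This port is not true and has $t=\ell$, so no rule applies to $x$ at $P$. Nor is $x$ a child at $P$. By Lemma 1, R1 would require $t=\ell+1$, R2 would require $i=\ell+1$, and R3 would require that the key does not include position $(i,h-1)$. The junction $P$ of the root is therefore uniform.

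Let $X$ consist of the labels in $X_P$ that agree with the key on blocks $0,\dots,i-1$. Then $z\in X$. By (1), the nodes with labels in $X$ in the $Q_\ell$ cells of the junction form a clique. All these cells are in state $x$, so $\mu(x,X)\le1/Q_\ell$.

The set $X$ is determined by the kind of $P$ and one bit. Thus at most $2W$ such sets cover all labels. ∎

**Lemma 5.** *Suppose that $u_i$ is $\mathsf{slow}$ in $x$, and that $\sigma_{i,h}=*$ or $h=H$. Then for every digit $a$,*
$$\mu\big(x,\{z:z_{i,h}=a\}\big)\le2^{-m}.$$

*Proof.* The field $\sigma_{i,H}$ has time at least $T$, so by Lemma 3 we may assume that $\sigma_{i,h}=*$.

Fix a digit $g$. Add $g$ bitwise modulo 2 at position $(i,h)$ wherever that position occurs: in labels, in windows, in a block stored in $u_i$, and in $\sigma_{i,h}$ unless it is $*$. This operation permutes labels, ports and states, and it preserves Definition 1 and (1).

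The operation fixes $x$, because $u_i$ stores no block and $\sigma_{i,h}=*$. It therefore induces an automorphism of $G(x)$ that maps the root cell to itself and adds $g$ to digit $(i,h)$ of every label. The $2^m$ disjoint events that correspond to the values of $a$ thus have the same probability. ∎

Let $x_0$ be the state with $u_i=\mathsf{go}(0)$ and $\sigma_{i,h}=0$ for all $i$ and $h$. Its key is the all-zero label. Let $b_0$ be the root cell of $G(x_0)$, and let $v=(b_0,0)$.

**Lemma 6.** $\Pr[I\cap\Gamma_2(v)\ne\emptyset]\le7W^2/K$.

*Proof.* In $x_0$, rule R2 applies at the $W$ true ports and R1 applies at all others. Call a cell $b\neq b_0$ *near* if it shares with $b_0$ a junction whose port is true in $x_0$. There are at most $WQ_0$ near cells. Every neighbor of $v$ lies in $b_0$ or in a near cell. Hence $\Gamma_2(v)$ is covered by the following four groups, and we bound the expected number of nodes of $I$ in each.

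*(a) The cell $b_0$.* By Lemma 4, it contributes at most $2W/Q_T=2W/K$.

*(b) The near cells.* A true port of kind $(t,i,h,j)$ that is not closed leads to fewer than $Q_t$ cells, of level $i-1\le t-1$. By Lemma 4, they contribute at most $Q_t\cdot2W/Q_{t-1}=2W/K$. The total is at most $2W^2/K$.

*(c) The neighbors of nodes of $b_0$ across ports that are not true.* Fix a kind $(t,i,h,j)$. If $t=0$, these ports are closed. Otherwise they all lead to cells in the same state $y$, of level $t-1$. Across a port $P$, only labels in $X_P$ are reached, and these sets are disjoint. So this kind contributes at most
$$Q_t\sum_P\mu(y,X_P)\le Q_t\,\mu(y)\le2W/K.$$
The total is again at most $2W^2/K$.

*(d) The nodes reached from a neighbor of $v$ in a near cell across another junction.* Fix a near cell $b$, reached through a port $P$ of kind $\kappa=(t,i,h,j)$. Its state $y$ has level $i-1$ and $u_{i-1}=\mathsf{slow}(\kappa)$, and its key consists of $i$ zero blocks. By (1), every neighbor $(b,z)$ of $v$ satisfies
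$$z\in X_P\quad\text{and}\quad z_0=\dots=z_{i-1}=0.\tag{2}$$
Fix a kind $(t',i',h',j')$, and consider the ports $P'\ne P$ of this kind for which $X_{P'}$ contains a label satisfying (2). We claim that the nodes reached across them contribute at most $Q_02^{-m}$.

Suppose first that $i'<i$. Then there is only one such port $P'$, and it is true in $y$. Unless it is closed, the other cells of its junction are children by R2 or R3. After R2, the field $u_{i'-1}$ is $\mathsf{slow}$, and the window of $P'$ fixes digit $(i'-1,H)$. After R3, the field $u_{i'}$ is $\mathsf{slow}$ and $\sigma_{i',h'-1}=*$, and the window fixes digit $(i',h'-1)$. In both cases, Lemma 5 bounds the contribution of each cell by $2^{-m}$.

Suppose next that $i'\ge i$. Then $P'$ is not true in $y$ and $t'\ge i$, so no rule applies. By Lemma 1, $y$ could be a child at $P'$ only by R2, and only if $P'$ had kind $\kappa$. This is impossible, because $X_{P'}$ meets $X_P$ and $P'\ne P$. So the junction is uniform. By (1) and (2), the labels $z'$ reached across it have $z'_{i-1}=0$. The sets $X_{P'}$ are disjoint, so by Lemma 5 all these ports together contribute at most
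$$Q_0\cdot\mu\big(y,\{z':z'_{i-1,H}=0\}\big)\le Q_02^{-m}.$$

This proves the claim. Summing over near cells and kinds, group (d) contributes at most $W^2Q_0^22^{-m}=W^2/K$. The four bounds add up to at most $7W^2/K$. ∎

**Theorem 7.** *There is a constant $c_0>0$ such that the following holds for all sufficiently large $\Delta$ and all $n>\Delta$. For every randomized LOCAL algorithm with at most $c_0(\log\Delta/\log\log\Delta)^{1/3}$ rounds, there is an $n$-node network of maximum degree at most $\Delta$ on which it outputs a 2-ruling set with probability $o(1)$, as $\Delta\to\infty$.*

*In particular, finding a 2-ruling set with constant probability requires $\Omega((\log n/\log\log n)^{1/3})$ rounds.*

*Proof.* Let $T=\lfloor c_0(\log\Delta/\log\log\Delta)^{1/3}\rfloor+1$. If $c_0$ is small enough, Lemma 2 shows that every $G(x)$ has at most $\Delta$ nodes before padding. A 2-ruling set of $G(x_0)$ must meet $\Gamma_2(v)$. By Lemma 6, this has probability at most $7W^2/K=O(\log^2T/T)$ under random identifiers, and hence also under some fixed assignment. For the last statement, take $\Delta=n-1$. ∎

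**Remark.** The proof uses only that the output distribution on a set of nodes is determined by the neighborhood of that set. It therefore also covers shared randomness and non-signaling algorithms, which include quantum ones. The corresponding extension of the bounds of [20] appears in [5].

## 4 Locality-Preserving Reductions

Applications often need leaders that are further apart and that come from a given set of terminals. For constant parameters, this leads to no new complexities.

**Lemma 8.** *Let $\alpha\ge2$ and $\beta\ge\alpha-1$ be constant integers, and let $\beta'=\lfloor\beta/(\alpha-1)\rfloor$. The $(\alpha,\beta)$-ruling set problem for terminal sets and the $\beta'$-ruling set problem reduce to each other. The reductions lose a constant factor in the number of rounds and change $n$ at most polynomially.*

*Proof.* Let $r=\alpha-1$. Given terminals $V'$, join two of them if their distance is at most $r$. One round on this graph takes $r$ rounds on $G$, and a $\beta'$-ruling set of it is an $(\alpha,\beta)$-ruling set of $V'$.

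Conversely, replace every edge of a graph by a path of length $r$, and let the original nodes be the terminals. The endpoints of an edge simulate its path, and we pad with isolated non-terminals to $rn^2$ nodes. Distances between terminals are multiplied by exactly $r$. Hence an $(\alpha,\beta)$-ruling set of the terminals is a $\beta'$-ruling set of the original graph. ∎

In particular, the bound $\Omega((\log n/\log\log n)^{1/3})$ holds for terminal sets whenever $\beta<3(\alpha-1)$.

## 5 Ruling Sets: Upper Bound

The algorithm grows an independent set $I$. At all times, $U=V\setminus\Gamma_3(I)$ denotes the set of nodes that are not yet served. The algorithm also keeps a set $Z$ that dominates $U$. Each phase takes the degree of $Z$ from $D$ to about $\sqrt D$.

Thinning $Z$ lowers its degree, but the thinned set reaches $U$ only within distance 2. To return to distance 1, we use the following dichotomy twice. Given a set of small degree, a node either has few of its members within distance 3, or it can be served at once.

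Throughout, let $\Lambda=(c+3)\ln n$, where $c$ is the constant in the error probability, and assume that $n$ is large. We use the Chernoff bound in the following form. If $\nu\ge\Lambda$, a sum of independent indicator variables with mean at most $\nu$ exceeds $4\nu$ with probability at most $e^{-\Lambda}$.

### 5.1 Thinning and Testing

The procedure $\mathrm{Thin}(Z,D)$ is the sparsification of [19] with a constant number of steps. Let $f=D^{1/18}$. Initially all nodes of $Z$ are *remaining*. In step $j=1,\dots,18$, each remaining node joins the output set $S$ with probability $\min\{1,\Lambda f^j/D\}$. The nodes that joined, and their neighbors, then stop being remaining.

**Lemma 9.** *Let $Z$ have degree at most $D$, where $D\ge1$. Then $S$ dominates $Z$. With probability at least $1-36ne^{-\Lambda}$, it has degree at most $4\Lambda D^{1/18}$.*

*Proof.* In the last step all remaining nodes join, so $S$ dominates $Z$.

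A node that starts step $j$ with more than $D/f^j$ remaining neighbors survives that step with probability at most $e^{-\Lambda}$. Unless this has happened, the remaining set has degree at most $D/f^{j-1}$ at the start of step $j$. A remaining node then has at most $\Lambda f$ joining neighbors in expectation, and more than $4\Lambda f$ with probability at most $e^{-\Lambda}$. Nodes that join in different steps are not adjacent. A union bound over nodes and steps completes the proof. ∎

The procedure $\mathrm{Test}(A,d)$ is one step of Luby's algorithm. Each node of $A$ marks itself with probability $1/(2d)$. The marked nodes without a marked neighbor join $I$, and $U$ is updated.

**Lemma 10.** *Let $A$ be disjoint from $\Gamma_1(I)$ and have degree at most $d$, where $d\ge1$. Then $I$ stays independent. With probability at least $1-ne^{-\Lambda}$, every node $v$ that is in $U$ after the test satisfies*
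$$|A\cap\Gamma_3(v)|<8\Lambda d^3.$$

*Proof.* Independence is immediate. A node of $A$ joins $I$ with probability at least $1/(4d)$, and this event depends only on the marks in its closed neighborhood in $G[A]$.

Suppose that $|A\cap\Gamma_3(v)|\ge8\Lambda d^3$. A ball of radius 2 in $G[A]$ has at most $2d^2$ nodes. We can therefore greedily pick at least $4\Lambda d$ nodes of $A\cap\Gamma_3(v)$ whose closed neighborhoods in $G[A]$ are disjoint. These nodes join $I$ independently. So $v$ stays in $U$ with probability at most $(1-1/(4d))^{4\Lambda d}\le e^{-\Lambda}$. ∎

### 5.2 From Clusters Back to a Dominating Set

Suppose that $U$ is partitioned into clusters. The procedure $\mathrm{Split}$ runs the greedy set cover algorithm separately on each cluster $C$. As long as $C$ has uncovered nodes, it chooses a node $w\in U$ for which $\Gamma_1(w)$ contains the largest number of them. These newly covered nodes form a *star* with *center* $w$. The center may lie outside $C$, and it need not be a member of its star.

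The stars partition $U$, and their centers dominate $U$. Finally, each star independently picks one of its members uniformly at random as its *witness*.

The set of centers can have large degree. The witnesses, however, are a sample from the dual solution of the greedy algorithm, and this makes them sparse.

**Lemma 11.** *Suppose that for every $v\in U$, the set $\Gamma_1(v)$ meets at most $\gamma$ clusters, where $\gamma\ge1$. Then with probability at least $1-ne^{-\Lambda}$, the set of witnesses has degree at most $4\Lambda\gamma$.*

*Proof.* Fix $v\in U$ and a cluster $C$. List the nodes of $\Gamma_1(v)\cap C$ as $a_q,a_{q-1},\dots,a_1$, in the order in which they are covered.

Just before $a_j$ is covered, the node $v$ is a possible center that would cover at least $j$ new nodes of $C$. Hence the star of $a_j$ has at least $j$ members, and $a_j$ is a witness with probability at most $1/j$.

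The expected number of witnesses in $\Gamma_1(v)$ is thus at most $\gamma(1+\ln n)\le\Lambda\gamma$. This number is a sum of independent indicator variables, one for each star. All witnesses lie in $U$, so the Chernoff bound and a union bound over $v\in U$ prove the lemma. ∎

Every center has a witness of its own within distance 1. So wherever centers are dense, there are many witnesses nearby, and a test on the witnesses serves the nodes in that place.

### 5.3 The 3-Ruling Set Algorithm

> **Algorithm 1**
>
> Set $I\leftarrow\emptyset$, $Z\leftarrow V$ and $D\leftarrow\Delta$.
>
> Repeat the following phase $\lceil\log\log\Delta\rceil$ times, where $d_1=4\Lambda D^{1/18}$ and $d_2=32\Lambda^2d_1^3$.
>
> 1. Let $S\leftarrow\mathrm{Thin}(Z,D)$.
> 2. Run $\mathrm{Test}(S,d_1)$.
> 3. Every $u\in U$ picks a node of $S\cap\Gamma_2(u)$. Nodes with the same choice form a cluster.
> 4. Run $\mathrm{Split}$, and let $Y$ be the set of witnesses.
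> 5. Run $\mathrm{Test}(Y,d_2)$.
> 6. Let $Z$ be the set of centers that lie in $\Gamma_1(U)$, and let $D\leftarrow8\Lambda d_2^3$.
>
> Add an MIS of $G[Z]$ to $I$, and output $I$.

**Lemma 12.** *Suppose that the following invariant holds before a phase: $I$ is independent, $Z$ dominates $U$, $Z\subseteq\Gamma_1(U)$, and $Z$ has degree at most $D$. Then it holds after the phase with probability at least $1-39ne^{-\Lambda}$. The phase takes $O(1)$ rounds.*

*Proof.* We assume that the conclusions of Lemmas 9, 10 and 11 hold each time we apply them. This accounts for the stated probability.

After Step 1, the set $S$ has degree at most $d_1$, and $U\subseteq\Gamma_2(S)$. Since $S\subseteq\Gamma_1(U)$, its nodes have distance at least 3 from $I$. So Lemma 10 applies in Step 2. Afterwards, every $v\in U$ has fewer than $\gamma=8\Lambda d_1^3$ nodes of $S$ within distance 3.

In Step 3, a node of $\Gamma_1(v)$ picks a node of $S\cap\Gamma_3(v)$. Hence $\Gamma_1(v)$ meets at most $\gamma$ clusters for every $v\in U$. By Lemma 11, the set $Y\subseteq U$ has degree at most $4\Lambda\gamma=d_2$. So Lemma 10 applies in Step 5, and $I$ stays independent. Afterwards,
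$$|Y\cap\Gamma_3(v)|<8\Lambda d_2^3\qquad\text{for all }v\in U.\tag{3}$$

Now consider the new set $Z$. It lies in $\Gamma_1(U)$ by definition. It dominates $U$, because for each $v\in U$ it contains the center of the star of $v$.

To bound its degree, let $w\in Z$ and choose $v\in U\cap\Gamma_1(w)$. Every center adjacent to $w$ lies in $\Gamma_2(v)$, so it has a star whose witness lies in $\Gamma_3(v)$. Stars are disjoint, so distinct centers give distinct witnesses. By (3), the node $w$ has fewer than $8\Lambda d_2^3$ neighbors in $Z$.

For the running time, the cluster of a node $s\in S$ lies in $\Gamma_2(s)$, and all its possible centers lie in $\Gamma_3(s)$. So $s$ can collect this neighborhood, run $\mathrm{Split}$ for its cluster, and announce the result in $O(1)$ rounds. The other steps clearly take $O(1)$ rounds. ∎

For the last line of the algorithm we use a known result: an MIS of an $n$-node graph of maximum degree at most $D$ can be computed w.h.p. in $O(\log^2D)+\mathrm{poly}(\log\log n)$ rounds [6, 23]; see also [16, Theorem B.3].

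**Theorem 13.** *In the randomized LOCAL model, Algorithm 1 computes a 3-ruling set of any $n$-node graph w.h.p. It takes $O(\log\log\Delta)$ rounds plus the time for one MIS on a graph of degree $O(\log^{32}n)$, and thus $\mathrm{poly}(\log\log n)$ rounds in total.*

*Proof.* The invariant of Lemma 12 holds initially. By a union bound, it holds after all phases with probability at least $1-n^2e^{-\Lambda}=1-n^{-c-1}$.

A phase replaces $D$ by $8\Lambda d_2^3=B\sqrt D$, where $B=2^{36}\Lambda^{16}$. By induction, $D\le B^2\Delta^{2^{-j}}$ after $j$ phases. At the end, $D\le2B^2=O(\log^{32}n)$. We run the MIS algorithm on $G[Z]$, treating the other nodes as isolated and ignoring their output. This takes $\mathrm{poly}(\log\log n)$ rounds and succeeds w.h.p.

The nodes of $Z$ have distance at least 3 from $I$, so adding the MIS keeps $I$ independent. Every node that was still in $U$ lies in $\Gamma_1(Z)$, and hence within distance 2 of the MIS. All other nodes were already within distance 3 of $I$. ∎

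**Corollary 14.** *Let $\alpha\ge2$ and $\beta\ge\alpha-1$ be constant integers. The randomized LOCAL complexity of computing w.h.p. an $(\alpha,\beta)$-ruling set of a terminal set is*
$$(\log n)^{\Theta(1)}\ \text{ if }\beta<3(\alpha-1),\qquad(\log\log n)^{\Theta(1)}\ \text{ if }\beta\ge3(\alpha-1).$$

*Proof.* Apply Lemma 8. In the first case, the bounds are Theorem 7 and the $O(\log n)$-round MIS algorithm [1, 22]. In the second case, they are Theorem 13 and the $\Omega(\log\log n/\log\log\log n)$ lower bound for constant radius [3]. ∎

**Remark.** The nodes of a $(3,6)$-ruling set of $V$ have disjoint closed neighborhoods, and every dominating set meets each of these. So in $\mathrm{poly}(\log\log n)$ rounds, one can w.h.p. find a set that dominates within distance 6 and is no larger than a minimum dominating set. At distance 1, even a polylogarithmic approximation needs a polylogarithmic number of rounds [20].

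## 6 Conclusions & Future Work

**Lower Bounds:** The indistinguishability method of [20] reaches one step beyond the MIS problem, once nodes are replaced by cliques whose labels are revealed gradually. Theorem 13 shows that no method can give a polylogarithmic bound at the next step. For 2-ruling sets, the exponent of $\log n$ lies between $1/3$ and $1/2$, and we do not determine it.

**Upper Bounds:** Our algorithm uses radius 3 in two places: to bound the number of clusters next to a node, and to bound the number of centers next to a center. Its running time is dominated by the final MIS computation. That step has one hop to spare, since a 2-ruling set of $G[Z]$ would suffice. A faster 2-ruling set algorithm for graphs of polylogarithmic degree would therefore speed up 3-ruling sets on all graphs.

**Future Work:** The greedy step collects whole clusters and so uses large messages. Our results do not decide whether the threshold is also 3 when messages have $O(\log n)$ bits. They also leave open the gap, as a function of $n$, that [20] left for approximating vertex cover and matching.
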